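# Stochastic Programming with Noisy Data: One Measurement per Sample Can Fail, Two Always Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic programs are studied in which the uncertainty is seen only through a known noise kernel. The kernel is arbitrary, and the uncertainty may be discrete or have a density. Unique deconvolution is shown not to imply consistency. There is a Gaussian sensor whose output distribution determines its input distribution, yet no method using its readings has smaller worst-case limiting regret than one that ignores them. An *exact formula* is derived for the best limiting regret under any kernel, together with a *necessary and sufficient condition* for consistency. These imply that a second measurement of each sample removes the obstruction: for every kernel with unique deconvolution, *two measurements per sample* make every bounded stochastic program consistently solvable. The best limiting out-of-sample certificate and the dimension-free minimax rate for convex programs are also determined for every kernel.

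## I. Introduction

We study the stochastic program $\inf_{x\in\mathbb X}\mathbb E^{\mathbb P}[h(x,\xi)]$ when $\mathbb P$ is unknown and its samples pass through a known noise kernel $\mathbb O$. A large dataset reveals the noisy distribution $\mathbb O\star\mathbb P$. If that distribution determines $\mathbb P$, one expects enough data to overcome any amount of noise. We determine when this is true.

Farokhi [1] adapted distributionally-robust optimization [2] to this setting by pulling a total variation ball back through the kernel. He proved consistency for finite uncertainty sets and uniformly diagonally dominant kernels. He asked whether unique deconvolution is enough, and left lower bounds and continuous uncertainties open. Hsieh and Gan [3] proved consistency of a Wasserstein version for additive noise on compact sets. Related constructions appear in [4], [5].

Classical consistency results for mixtures use continuity and compactness [6] or additive noise [7]. For discrete observations, [8] asserts that identifiability alone permits consistent estimation of a mixing density. Section VII shows that a further hypothesis is needed. Identifiability and estimability were known to differ over restricted classes of densities [9]. General criteria for estimability and testability [10], [11] ask for a global approximation or decomposition of the model. We borrow from that literature the use of Baire category and of countable lists of closed hypotheses. From regularization theory [12] we borrow the idea of closing a ball in a weaker metric.

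Our main results impose no regularity on the kernel.

- Unique deconvolution does not suffice, even with Gaussian noise (Proposition 1).
- The best limiting regret is the value of a deterministic robust optimization problem (Theorem 2). A local condition characterizes the kernels under which all programs can be solved (Theorem 3).
- Unique deconvolution does suffice if each sample is measured twice (Theorem 4). Repeated measurements are normally used to learn an unknown noise distribution [13]. Here they help although the noise is known.

Section II formulates the problem, and Section III constructs the ambiguity sets. Sections IV and V contain the main theorems. Section VI treats finite-sample rates, Section VII gives examples, and Section VIII concludes.

### Notation

The variation norm of a signed measure is $\|\cdot\|$, and $\mathrm d(\mathbb P,\mathbb Q):=\|\mathbb P-\mathbb Q\|/2$. Unless called weak, convergence of measures is in this norm. The Hellinger distance is given by $H^2(\mathbb P,\mathbb Q):=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. We use the standard inequalities
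$$\mathrm d^2\le H^2\le\int\frac{(d\mathbb P-d\mathbb Q)^2}{d\mathbb P+d\mathbb Q}\le 2H^2,\qquad H^2(\mathbb P^N,\mathbb Q^N)\le NH^2(\mathbb P,\mathbb Q).$$
The Euclidean norm is $|\cdot|$.

## II. Data-Driven Programming

Let $\Xi\subseteq\mathbb R^m$ be a Borel set with a nonzero $\sigma$-finite measure $\lambda$. Let $\Delta$ be the set of distributions with a density with respect to $\lambda$. Counting measure gives discrete uncertainties and Lebesgue measure gives continuous ones. Measures on $\Xi$ are identified with elements of $L^1(\lambda)$ unless stated otherwise. Since $(\Delta,\mathrm d)$ is separable, every open cover of a subset of $\Delta$ has a countable subcover. Fix $\mathbb P_0\in\Delta$ equivalent to $\lambda$.

The noise is any Markov kernel $\mathbb O$ from $\Xi$ to a measurable space $\Xi'$. The data $\xi'_1,\xi'_2,\dots$ are i.i.d. with distribution $\mathbb O\star\mathbb P:=\int\mathbb O(\cdot|\xi)\,\mathbb P(d\xi)$. We call $\mathbb O$ *identifiable* if $\mathbb P\mapsto\mathbb O\star\mathbb P$ is injective on $\Delta$.

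A *program* consists of a Borel set $\mathbb X\subseteq\mathbb R^n$ and a Borel loss $h:\mathbb X\times\Xi\to[0,1]$. Its value is $J^\star(\mathbb P):=\inf_x\mathbb E^{\mathbb P}[h(x,\xi)]$. We allow randomized decisions $\chi$, which are distributions on $\mathbb X$, and write $h(\chi,\xi)$ for the averaged loss. The program is *convex* if $\mathbb X$ is compact and convex and each $h(\cdot,\xi)$ is convex. The mean of $\chi$ is then at least as good as $\chi$.

The regret $r(\chi,\mathbb P):=\mathbb E^{\mathbb P}[h(\chi,\xi)]-J^\star(\mathbb P)$ satisfies
$$|r(\chi,\mathbb P)-r(\chi,\mathbb Q)|\le2\,\mathrm d(\mathbb P,\mathbb Q).\tag{1}$$
For $\mathcal A\subseteq\Delta$, let $\operatorname{rad}\mathcal A:=\inf_\chi\sup_{\mathbb Q\in\mathcal A}r(\chi,\mathbb Q)$. A *method* is a sequence of randomized decisions $\hat\chi_N$ depending measurably on the first $N$ observations. We compare
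$$V(\mathbb O):=\inf_{\text{methods}}\ \sup_{\mathbb P\in\Delta}\ \limsup_{N\to\infty}\ \mathbb E\,[r(\hat\chi_N,\mathbb P)]$$
with
$$V_{\rm id}(\mathbb O):=\sup_{\mathbb P\in\Delta}\operatorname{rad}\{\mathbb Q\in\Delta:\mathbb O\star\mathbb Q=\mathbb O\star\mathbb P\}.$$
The first is the regret left by unlimited data. It demands no uniformity, because the limit is taken separately for each $\mathbb P$. The second is the regret left when the noisy distribution is known exactly. It vanishes for identifiable kernels.

The following assumption is used only where stated.

**Assumption 1.** The family $\{h(x,\cdot):x\in\mathbb X\}$ is totally bounded in the supremum norm.

It holds if $\mathbb X$ is finite, or if $\mathbb X$ is bounded and $h$ is uniformly Lipschitz in $x$. Under it, for each $\eta>0$, the set $\Delta$ splits into finitely many *$\eta$-classes* within which the regret of any decision varies by at most $\eta$. To obtain them, take a finite $\eta/6$-net of losses and group distributions by the expectations of these losses, to precision $\eta/6$.

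## III. Ambiguity Sets and Certificates

Let $g_1,g_2,\ldots:\Xi'\to[0,1]$ be measurable test functions. Fix $\alpha\in(0,1)$, put $\varepsilon_N:=\sqrt{\ln(2N^3/\alpha)/(2N)}$, and define
$$\hat{\mathcal P}_N:=\Big\{\mathbb Q\in\Delta:\ \Big|\mathbb E^{\mathbb O\star\mathbb Q}[g_i]-\frac1N\sum_{j=1}^Ng_i(\xi'_j)\Big|<\varepsilon_N\ \text{ for all } i\le N\Big\}.$$
By Hoeffding's inequality, this convex set contains $\mathbb P$ with probability at least $1-\alpha/N^2$. The event that it meets a given set is open in the vector of sample means, and hence measurable.

For $\mathcal A\subseteq\Delta$, define its closure under the noise by
$$\operatorname{cl}\mathcal A:=\Big\{\mathbb Q\in\Delta:\inf_{\mathbb S\in\mathcal A}\mathrm d(\mathbb O\star\mathbb Q,\mathbb O\star\mathbb S)=0\Big\}.$$
Call $\mathcal A$ *$\mathbb O$-closed* if $\mathcal A=\operatorname{cl}\mathcal A$. The closure of a convex set is convex and $\mathbb O$-closed.

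**Lemma 1.** *Given countably many convex $\mathbb O$-closed sets, the test functions can be chosen so that the following holds for every $\mathbb P\in\Delta$ and every listed set $\mathcal A$. Almost surely, for all large $N$, we have $\mathbb P\in\hat{\mathcal P}_N$, and $\hat{\mathcal P}_N$ meets $\mathcal A$ if and only if $\mathbb P\in\mathcal A$.*

*Proof.* The Borel–Cantelli lemma gives $\mathbb P\in\hat{\mathcal P}_N$ eventually, which settles the case $\mathbb P\in\mathcal A$.

All noisy distributions have densities in $L^1(\mathbb O\star\mathbb P_0)$. If $\mathbb P\notin\mathcal A$, the Hahn–Banach theorem gives $g:\Xi'\to[0,1]$ with
$$\mathbb E^{\mathbb O\star\mathbb P}[g]>\sup_{\mathbb Q\in\mathcal A}\mathbb E^{\mathbb O\star\mathbb Q}[g].$$
For fixed $g$, this inequality defines an open set of $\mathbb P$. Countably many functions therefore serve all of $\Delta\setminus\mathcal A$. List these functions for all the given sets. If $g_i$ separates $\mathbb P$ from $\mathcal A$ with gap $\gamma$, then $\hat{\mathcal P}_N$ misses $\mathcal A$ once $N\ge i$, $2\varepsilon_N<\gamma$, and $\mathbb P\in\hat{\mathcal P}_N$. ∎

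Consider the distributionally-robust value $\hat J_{\rm DRO}:=\inf_\chi\sup_{\mathbb Q\in\hat{\mathcal P}_N}\mathbb E^{\mathbb Q}[h(\chi,\xi)]$, and let
$$J^+(\mathbb P):=\inf_{\varepsilon>0}\ \sup\{J^\star(\mathbb Q):\mathrm d(\mathbb O\star\mathbb Q,\mathbb O\star\mathbb P)\le\varepsilon\}.$$

**Theorem 1 (Best Certificate).** *Let Assumption 1 hold.*

1. *Suppose a data-driven pair $(\hat\chi_N,\hat J_N)$ satisfies $\mathbb E^{\mathbb Q}[h(\hat\chi_N,\xi)]\le\hat J_N$ with probability at least $1-\alpha$ under every $\mathbb Q\in\Delta$. Then, under every $\mathbb P$, we have $\hat J_N\ge J^+(\mathbb P)$ with probability at least $1-\alpha$.*
2. *For suitable test functions, $\hat J_{\rm DRO}\to J^+(\mathbb P)$ almost surely for every $\mathbb P$.*

*Proof.* Part 1 follows Donoho's argument for one-sided inference [14]. For $a<J^+(\mathbb P)$, choose $\mathbb Q_l$ with $J^\star(\mathbb Q_l)\ge a$ and $\mathbb O\star\mathbb Q_l\to\mathbb O\star\mathbb P$. The event $\{\hat J_N\ge a\}$ has probability at least $1-\alpha$ under each $\mathbb Q_l$, and hence under $\mathbb P$. Let $a\uparrow J^+(\mathbb P)$.

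For part 2, the minimax theorem applied to finite nets of losses gives $\hat J_{\rm DRO}=\sup_{\mathbb Q\in\hat{\mathcal P}_N}J^\star(\mathbb Q)$. This is at least $J^+(\mathbb P)$ when $\mathbb P\in\hat{\mathcal P}_N$, because the finitely many constraints are strict. Since $J^\star$ is concave, Lemma 1 applies to the sets $\operatorname{cl}\{J^\star\ge a\}$ with $a$ rational. If $a>J^+(\mathbb P)$, this set excludes $\mathbb P$, so eventually $\hat J_{\rm DRO}\le a$. ∎

A decision can be good without being certifiably good. We now ask what is possible when no certificate is required.

## IV. Worst-Case Distributions

The central object is
$$\mathcal C_s(\mathbb P):=\operatorname{cl}\{\mathbb S\in\Delta:\mathrm d(\mathbb S,\mathbb P)\le s\}.$$
It consists of the distributions that $\mathbb P$ can imitate arbitrarily well, after the noise, by moving a mass of at most $s$. Define
$$\rho_k:=\sup_{\mathbb P_1\in\Delta}\ \inf_{s_1>0}\ \sup_{\mathbb P_2\in\mathcal C_{s_1}(\mathbb P_1)}\cdots\inf_{s_{k-1}>0}\ \sup_{\mathbb P_k\in\mathcal C_{s_{k-1}}(\mathbb P_{k-1})}\operatorname{rad}\{\mathbb P_1,\dots,\mathbb P_k\}.$$

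We use the following equivalent description. A *strategy* $\tau$ assigns a positive number to each finite sequence in $\Delta$. A *$\tau$-chain* is a sequence with $\mathbb P_{j+1}\in\mathcal C_{\tau(\mathbb P_1,\dots,\mathbb P_j)}(\mathbb P_j)$ for all $j$. Then $\rho_k$ is the infimum over $\tau$ of the supremum of $\operatorname{rad}$ over $\tau$-chains of length $k$.

**Theorem 2 (Exact Limiting Regret).** *For every kernel and program, $V(\mathbb O)\ge\sup_k\rho_k$. Under Assumption 1,*
$$V(\mathbb O)=\sup_k\rho_k.$$
*If the program is also convex, then $V(\mathbb O)=\rho_{n+1}$.*

For a convex program with a scalar decision, such as a news-vendor problem, this reads
$$V(\mathbb O)=\sup_{\mathbb P}\ \lim_{s\downarrow0}\ \sup_{\mathbb Q\in\mathcal C_s(\mathbb P)}\ \inf_x\ \max\{r(x,\mathbb P),r(x,\mathbb Q)\}.$$

*Proof of the lower bound.* Fix $\eta>0$ and a method whose limiting expected regret is at most $v$ under every distribution. We construct a strategy whose chains all have radius at most $v+5\eta$.

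For a nonzero measure $\mu\ge0$, let $\chi_N[\mu]$ be the distribution of the $N$th decision when the uncertainty follows $\mu/\|\mu\|$. The expected regret under $\mathbb P$ is $r(\chi_N[\mathbb P],\mathbb P)$. For fixed $N$ and $\mathbb P$, the number $r(\chi_N[\mu],\mathbb P)$ depends continuously on $\mathbb O\star\mu$. If $\mu\ge\mathbb P$ and $\|\mu-\mathbb P\|\le2\eta$, then $\mathrm d(\mu/\|\mu\|,\mathbb P)\le2\eta$, so (1) gives
$$r(\chi_N[\mu],\mathbb P)\le v+5\eta\quad\text{for all large }N.\tag{2}$$

Open sets below are relative to the cone of nonnegative elements of $L^1(\lambda)$, which is a complete metric space. Put $U_0:=\{T\ge0:\|T\|<\eta\}$ and $N_0:=1$. After seeing $\mathbb P_1,\dots,\mathbb P_j$, the strategy maintains a measure $E_j\ge0$ of mass at most $\eta$, a nonempty open set $U_j\subseteq U_0$, and an integer $N_j$, such that
$$r(\chi_N[\mathbb P_j+E_j+T],\mathbb P_i)\le v+5\eta\quad\text{for all }i\le j,\ T\in U_j,\ N\ge N_j.\tag{3}$$
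It alternates between two steps.

*Step A.* Suppose the inequality in (3) holds for $i<j$ and $N\ge N_{j-1}$ on a nonempty open set $U\subseteq U_0$. For $j=1$ this is vacuous, and we take $E_1=0$ and $U=U_0$. By (2), $U$ is the union of the relatively closed sets
$$F_l:=\{T\in U:\ r(\chi_N[\mathbb P_j+E_j+T],\mathbb P_j)\le v+5\eta\ \text{ for all }N\ge l\}.$$
By Baire's theorem, some $F_l$ has nonempty interior. Let $U_j$ be that interior and $N_j:=\max\{l,N_{j-1}\}$. Then (3) holds.

*Step B.* Pick $T_j\in U_j$. The strategy plays a number $s_j\le2^{-j}\eta$ such that every $T\ge0$ with $\|T-T_j\|<2s_j$ lies in $U_j$. Let $\mathbb P_{j+1}\in\mathcal C_{s_j}(\mathbb P_j)$. Lemma 3 in the appendix gives measures $A,B_l\ge0$ of mass at most $s_j$ with
$$\mathbb O\star(\mathbb P_j+B_l)\to\mathbb O\star(\mathbb P_{j+1}+A).$$
Set $E_{j+1}:=E_j+A$, whose mass is at most $\sum_{i\le j}s_i\le\eta$. Set $U:=\{T\ge0:\|T-T_j\|<s_j\}$. For $T\in U$, we have $T+B_l\in U_j$ and
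$$\mathbb O\star(\mathbb P_j+E_j+T+B_l)\to\mathbb O\star(\mathbb P_{j+1}+E_{j+1}+T).$$
Passing to the limit in (3), for each fixed $N\ge N_j$, gives the hypothesis of Step A for $j+1$.

After $k$ rounds, (3) exhibits one randomized decision with regret at most $v+5\eta$ under all of $\mathbb P_1,\dots,\mathbb P_k$. Hence $\rho_k\le v+5\eta$. ∎

*Proof of the upper bound.* Fix $\eta>0$, and let $K$ be the number of $\eta$-classes. Put $k:=K$, or $k:=n+1$ in the convex case. Choose $\tau$ so that every $\tau$-chain of length $k$ has radius less than $\rho_k+\eta$. Shorter chains satisfy the same bound, since their last entry can be repeated.

For a sequence $c=(\mathbb P_1,\dots,\mathbb P_j)$, let $s(c)$ be the least value of $\tau$ over the subsequences of $c$ that end at its last entry. Define convex $\mathbb O$-closed sets by $\mathcal K_\emptyset:=\Delta$ and
$$\mathcal K_c:=\bigcap_{i\le j}\mathcal C_{s(\mathbb P_1,\dots,\mathbb P_i)}(\mathbb P_i).$$

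We build a tree of sequences rooted at $\emptyset$. At a node $c$, let $S_c$ consist of the members of $\mathcal K_c$ whose class is not yet represented in $c$. The open balls with centers $\mathbb Q\in S_c$ and radii $s(c,\mathbb Q)$ cover $S_c$. Enumerate a countable subcover, and let the corresponding sequences $(c,\mathbb Q)$ be the children of $c$. The tree is countable and has depth at most $K$.

By construction, every subsequence of a node is a $\tau$-chain. Each node $c$ therefore has a decision $\chi_c$ with regret less than $\rho_k+\eta$ under all its entries. When $k=K$, this is immediate. In the convex case, any $n+1$ of the convex sets $\{x\in\mathbb X:r(x,\mathbb P_i)<\rho_k+\eta\}$ intersect, so all of them do by Helly's theorem.

Choose test functions by applying Lemma 1 to the sets $\mathcal K_c$. The method starts at the root and repeatedly moves to the first child whose set meets $\hat{\mathcal P}_N$. When there is no such child, it outputs the decision of the current node.

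Let $\mathbb P$ be the true distribution. If $\mathbb P\in\mathcal K_c$ and its class is not represented in $c$, then $\mathbb P\in S_c$. It thus lies in the ball of some child, and hence in that child's set. Moving each time to the first child whose set contains $\mathbb P$, we reach within $K$ steps a node $c^*$ with an entry in the class of $\mathbb P$.

Only finitely many sets are inspected on the way. By Lemma 1, almost surely the method passes through $c^*$ for all large $N$. Wherever it stops afterwards, its node retains that entry, so its regret is at most $\rho_k+2\eta$. Regrets are bounded, so $V(\mathbb O)\le\rho_k+2\eta$. ∎

The next theorem gives the exact replacement for diagonal dominance. It does not use Assumption 1.

**Theorem 3 (Consistency).** *For any kernel, the following are equivalent.*

*(a) For every $\mathbb P\in\Delta$, $\ \lim_{s\downarrow0}\sup_{\mathbb Q\in\mathcal C_s(\mathbb P)}\mathrm d(\mathbb Q,\mathbb P)=0$.*

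*(b) Some estimator satisfies $\mathrm d(\hat{\mathbb P}_N,\mathbb P)\to0$ almost surely for every $\mathbb P\in\Delta$.*

*(c) $V(\mathbb O)=0$ for every program.*

*In that case, $1/N$-optimal decisions under $\hat{\mathbb P}_N$ have regret tending to zero almost surely, for all programs simultaneously.*

*Proof.* (a)⇒(b). For each integer $l\ge1$ and each $\mathbb S\in\Delta$, choose $s$ such that $\mathcal C_s(\mathbb S)$ lies within distance $2^{-l}$ of $\mathbb S$. For each $l$, the open balls with these centers and radii have a countable subcover. Apply Lemma 1 to all the corresponding sets $\mathcal C_s(\mathbb S)$.

Let $\hat{\mathbb P}_{l,N}$ be the first center of level $l$ whose set meets $\hat{\mathcal P}_N$, or $\mathbb P_0$ if there is none. For each $l$, eventually $\mathrm d(\hat{\mathbb P}_{l,N},\mathbb P)\le2^{-l}$. Let $L\le N$ be the largest integer such that
$$\mathrm d(\hat{\mathbb P}_{l,N},\hat{\mathbb P}_{l',N})\le2^{1-l}\quad\text{for all }l<l'\le L,$$
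and put $\hat{\mathbb P}_N:=\hat{\mathbb P}_{L,N}$. For each $l$, eventually $L\ge l$ and $\mathrm d(\hat{\mathbb P}_N,\mathbb P)\le3\cdot2^{-l}$.

(b)⇒(c). By separability we may take $\hat{\mathbb P}_N$ countably valued, so a $1/N$-optimal decision can be selected measurably. By (1), its regret is at most $1/N+2\mathrm d(\hat{\mathbb P}_N,\mathbb P)$. This also proves the final assertion. For (c), convergence in probability would suffice.

(c)⇒(a). If (a) fails at $\mathbb P$, there are $\gamma>0$, $\mathbb Q_j\in\mathcal C_{1/j}(\mathbb P)$, and sets $D_j$ with $\mathbb Q_j(D_j)\ge\mathbb P(D_j)+\gamma$. Take $\mathbb X=\{0,1,2,\dots\}$ and
$$h(0,\xi)=\tfrac12,\qquad h(j,\xi)=\tfrac12+\tfrac12\big(\mathbb P(D_j)+\tfrac\gamma2-\mathbf 1_{D_j}(\xi)\big)\quad(j\ge1).$$
Under $\mathbb P$, every nonzero decision has regret $\gamma/4$. Under $\mathbb Q_j$, the decision $0$ has regret at least $\gamma/4$. Theorem 2 gives $V(\mathbb O)\ge\rho_2\ge\gamma/8$. ∎

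For regular kernels, the classical compactness argument verifies (a).

**Corollary 1.** *Let $\Xi$ be closed, $\Xi'$ be Polish, and $\xi\mapsto\mathbb O(\cdot|\xi)$ be weakly continuous. Suppose $\mathbb O(F|\xi)\to0$ as $|\xi|\to\infty$ for each compact $F$, and that $\mathbb O$ is injective on all Borel distributions on $\Xi$. Then (a) holds. Moreover, $J^+=J^\star$ whenever $h$ is continuous in $\xi$.*

*Proof.* Let $\mathbb O\star\mathbb S_l\to\mathbb O\star\mathbb Q$. Given $\eta>0$, choose a compact $F$ with $(\mathbb O\star\mathbb S_l)(F)\ge1-\eta$ for all large $l$. Outside some ball, $\mathbb O(F|\xi)\le1/2$, so $\mathbb S_l$ has mass at most $2\eta$ there. The sequence is thus tight. By continuity and injectivity, it converges weakly to $\mathbb Q$.

Total variation distance is weakly lower semicontinuous, so $\mathcal C_s(\mathbb P)$ is the ball of radius $s$. For continuous losses, $J^\star$ is weakly upper semicontinuous, which gives $J^+=J^\star$. ∎

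**Remark 1 (Finite and Additive Noise).** Corollary 1 covers every identifiable kernel between finite sets. It also covers additive noise whose characteristic function vanishes on no open set. The exponential mechanism of [1], with Euclidean distance, is identifiable at every positive privacy budget, because the matrix $[e^{-t|\xi-\xi'|}]$ is positive definite for $t>0$. This explains the consistency observed numerically in [1] without diagonal dominance.

## V. Repeated Measurements

Let $\mathbb O_2(\cdot|\xi):=\mathbb O(\cdot|\xi)\otimes\mathbb O(\cdot|\xi)$. Under this kernel, each sample yields two conditionally independent readings.

**Theorem 4 (Two Measurements Suffice).** *Let $\mathbb O$ be any kernel.*

1. *If $\mathbb O$ is identifiable, then $\mathbb O_2$ satisfies the conditions of Theorem 3. Paired readings thus give a strongly consistent estimator of every $\mathbb P\in\Delta$ in total variation, and strongly consistent decisions for every program.*
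2. *Whether or not $\mathbb O$ is identifiable, every program satisfying Assumption 1 obeys*
$$V(\mathbb O_2)\le V_{\rm id}(\mathbb O)\le V(\mathbb O).$$

A small mass can shift the mean of a function substantially only by inflating its second moment, and paired readings reveal second moments. The next lemma uses this to turn approximate imitation into exact imitation. Write $\mathcal C^{(2)}_s$ for the sets defined by $\mathbb O_2$.

**Lemma 2.** *If $\mathbb Q\in\mathcal C^{(2)}_s(\mathbb P)$ and $s\le1$, there is a signed measure $\nu$ with $\|\nu\|\le3\sqrt s$ and $\mathbb O\star\mathbb Q=\mathbb O\star(\mathbb P+\nu)$.*

*Proof.* Lemma 3, applied to $\mathbb O_2$, gives $A,B_l\ge0$ of mass at most $s$ with $\mathbb O_2\star(\mathbb P+B_l)\to\mathbb O_2\star\mu$, where $\mu:=\mathbb Q+A$.

Let $g$ be bounded and measurable on $\Xi'$, and put $u(\xi):=\int g\,d\mathbb O(\cdot|\xi)$. For the two readings $\xi',\xi''$, the conditional means of $g(\xi')$ and $g(\xi')g(\xi'')$ are $u$ and $u^2$. Hence
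$$\int u\,dB_l\to\int u\,d(\mu-\mathbb P),\qquad \int u^2\,dB_l\to\int u^2\,d(\mu-\mathbb P)\le\int u^2\,d\mu.$$
The Cauchy–Schwarz inequality for $B_l$ gives
$$\Big|\int u\,d(\mu-\mathbb P)\Big|\le\sqrt s\,\|u\|_{L^2(\mu)}.$$

These functions $u$ form a linear space. By the Riesz representation theorem, there is $w$ with $\|w\|_{L^2(\mu)}\le\sqrt s$ and $\int u\,d(\mu-\mathbb P)=\int uw\,d\mu$ for all of them. This says that $\mathbb O\star(\mu-\mathbb P)=\mathbb O\star(w\mu)$. Take $\nu:=w\mu-A$. Its norm is at most $\sqrt{s(1+s)}+s\le3\sqrt s$. ∎

*Proof of Theorem 4.* An identifiable kernel is injective on $L^1(\lambda)$. Indeed, the positive and negative parts of an annihilated measure have equal mass and equal image. Lemma 2 therefore gives $\mathrm d(\mathbb Q,\mathbb P)\le\frac32\sqrt s$ for all $\mathbb Q\in\mathcal C_s^{(2)}(\mathbb P)$. This is condition (a), and part 1 follows.

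For part 2, fix $k$ and $\eta\in(0,1)$, and use the constant strategy $s=(\eta/(3k))^2$ for $\mathbb O_2$. Along any chain, Lemma 2 gives $\mathbb O\star\mathbb P_{j+1}=\mathbb O\star(\mathbb P_j+\nu_j)$, where each $\nu_j$ has total mass zero. Let $E:=\sum_{j<k}|\nu_j|$, so $\|E\|\le\eta$. Define
$$\tilde{\mathbb P}_i:=\frac{\mathbb P_i+E+\sum_{j=i}^{k-1}\nu_j}{1+\|E\|},\qquad i=1,\dots,k.$$
These distributions have a common image under $\mathbb O$, and $\mathrm d(\tilde{\mathbb P}_i,\mathbb P_i)\le\eta$. By (1), the chain has radius at most $V_{\rm id}(\mathbb O)+2\eta$. Theorem 2 for $\mathbb O_2$ gives the first inequality.

Finally, any finite sequence with a common image under $\mathbb O$ is a chain for every strategy. Taking one member from each $\eta$-class that meets $\{\mathbb Q:\mathbb O\star\mathbb Q=\mathbb O\star\mathbb P\}$ shows that $V_{\rm id}(\mathbb O)\le\sup_k\rho_k+\eta\le V(\mathbb O)+\eta$. ∎

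**Remark 2 (Cost of Repetition).** Unpaired readings can be discarded. It is thus enough to repeat the measurement along any fixed infinite subsequence of samples, however sparse. For a locally differentially private kernel, repetition at most doubles the privacy budget of those samples.

**Remark 3 (Reference Measure).** The measure $\lambda$ cannot simply be omitted. Suppose all point masses $\delta_t$ on the line are allowed and the noise is additive Gaussian. For any fixed number of repetitions, the mean of a bounded estimator under $\delta_t$ is continuous in $t$. The indicator of the rationals is not a pointwise limit of continuous functions, so the probability that $\xi$ is rational has no consistent estimator.

## VI. Finite-Sample Convergence

Suppose $\Delta$ has more than one element, and define
$$\kappa:=\sup_{\mathbb P\ne\mathbb Q}\frac{\mathrm d(\mathbb P,\mathbb Q)^2}{H^2(\mathbb O\star\mathbb P,\mathbb O\star\mathbb Q)}\in[\tfrac12,\infty].$$
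Consider all convex programs, in every dimension, with $\operatorname{diam}\mathbb X\le1$ and with each $h(\cdot,\xi)$ being $1$-Lipschitz. Let $W_N$ be the supremum over these programs of $\inf_{\hat\chi_N}\sup_{\mathbb P}\mathbb E[r(\hat\chi_N,\mathbb P)]$.

**Theorem 5 (Minimax Rate).** *For every kernel and every $N$,*
$$\frac1{32}\min\Big\{1,\sqrt{\frac\kappa N}\Big\}\le W_N\le\min\Big\{1,\,2\sqrt{\frac{1+\kappa}N}\Big\}.$$

*Proof.* For the upper bound, assume $\kappa<\infty$. At each point of a finite $\eta$-net of $\mathbb X$, apply Lemma 4 in the appendix to a subgradient of $h$ that is measurable in $\xi$ and has norm at most one. One noisy sample then gives an unbiased subgradient with second moment at most $4(1+\kappa)$.

Run projected stochastic subgradient descent, querying the net point nearest to each iterate. The standard bound [15] for the averaged iterate is $2\sqrt{(1+\kappa)/N}$, and rounding adds at most $2\eta$. Let $\eta\downarrow0$.

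For the lower bound, take $0<b<\kappa$ and a pair $\mathbb P,\mathbb Q$ whose ratio exceeds $b$. Put $\delta:=\frac14\min\{1,\sqrt{b/N}\}$ and
$$\mathbb P_\pm:=(1-\delta)\frac{\mathbb P+\mathbb Q}2+\delta\,\frac{(\mathbb P-\mathbb Q)_\pm}{\mathrm d(\mathbb P,\mathbb Q)}.$$
Since $\mathbb P_++\mathbb P_-\ge(\mathbb P+\mathbb Q)/2$, the inequalities in the Notation give $H^2(\mathbb O\star\mathbb P_+,\mathbb O\star\mathbb P_-)\le4\delta^2/b$. The two distributions of the dataset are thus within total variation distance $1/2$.

Choose $D$ and $\theta$ with $\mathbb P_\pm(D)=\theta\pm\delta/2$. On $\mathbb X=[0,1]$, let $h(x,\xi):=x\mathbf 1_D(\xi)+(1-x)\theta$. The two regrets of any decision sum to $\delta/2$. The two expected regrets of any method therefore sum to at least $\delta/4$, so one is at least $\delta/8$. Let $b\uparrow\kappa$. ∎

**Remark 4 (Comparison).** Let $c_0$ be the best constant in $\mathrm d(\mathbb P,\mathbb Q)\le c_0\,\mathrm d(\mathbb O\star\mathbb P,\mathbb O\star\mathbb Q)$. Then $\kappa\le c_0^2$. For convex programs, Theorem 5 thus removes the factor $\sqrt{|\Xi|}$ from the bound $c_0\sqrt{|\Xi|/N}$ of [1]. Loss correction as analyzed in [16] pays, in the worst case, the norm of a left inverse of $\mathbb O$, which is at least $c_0$. Tight rates for the special setting of local label privacy appear in [17].

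## VII. Examples

Let $\Xi=\mathbb Z$, and let $Z$ be standard normal with density $\varphi$. Consider the convex program
$$\mathbb X=[0,1],\qquad h(x,\xi)=\big|x-\min\{|\xi|,1\}\big|.\tag{4}$$
The decision $x=1/2$ has regret at most $1/2$ without using any data.

**Proposition 1 (Identifiable but Unsolvable).** *Let $\xi'=\tan\xi+\sigma_\xi Z$, where $\sigma_\xi^2=1$ for odd $\xi$ and $\sigma_\xi^2=2$ for even $\xi$. This kernel is identifiable. For program (4),*
$$V(\mathbb O)=\tfrac12,\qquad V(\mathbb O_2)=0.$$

*Proof.* For a signed measure $\nu$ on $\mathbb Z$, let $\nu_{\rm o}$ and $\nu_{\rm e}$ be the images under $\tan$ of its restrictions to the odd and even integers. With $*$ denoting convolution on the line,
$$\mathbb O\star\nu=\varphi*(\nu_{\rm o}+\varphi*\nu_{\rm e}).$$
Gaussian convolution is injective, so $\mathbb O\star\nu=0$ implies $\nu_{\rm o}+\varphi*\nu_{\rm e}=0$. The first term is atomic and the second has a density. Both therefore vanish, and so does $\nu_{\rm e}$. Since $\pi$ is irrational, $\tan$ is injective on $\mathbb Z$. Hence $\nu=0$.

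Irrationality of $\pi$ also makes the tangents of the odd integers dense in $\mathbb R$, and likewise those of the even integers. Given $s\in(0,1)$, choose an even $k\neq0$ such that $b:=\tan k$ satisfies $e^{-b^2/2}\ge1-s$. Then
$$\tfrac12\varphi(z-b)+\tfrac12\varphi(z+b)=e^{-b^2/2}\cosh(bz)\,\varphi(z)\ge(1-s)\varphi(z).$$
The left side thus equals $(1-s)\varphi+sf$ for a probability density $f$.

Choose distributions $\mathbb S_l$ on the odd integers whose images under $\tan$ converge weakly to $f$. By Scheffé's lemma, convolution with $\varphi$ turns weak convergence into convergence in total variation. With $\mathbb Q:=(\delta_k+\delta_{-k})/2$, we obtain
$$\mathbb O\star\big((1-s)\delta_0+s\,\mathbb S_l\big)\to\mathbb O\star\mathbb Q.$$
Hence $\mathbb Q\in\mathcal C_s(\delta_0)$. Since $r(x,\delta_0)=x$ and $r(x,\mathbb Q)=1-x$, we have $\rho_2\ge1/2$. Theorems 2 and 4 complete the proof. ∎

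**Remark 5 (Private, Discrete, and Continuous Versions).** Enumerate the rational intervals and draw the $i$th with probability $2^{-i}$. Report $i$ together with a randomized-response bit for membership of $\xi'$ in that interval. This preserves identifiability and can only enlarge the sets $\mathcal C_s$. The failure therefore occurs with countably many outputs and any positive local privacy budget.

For a continuous uncertainty, apply the sensor to $\lfloor\xi\rfloor$, append the fractional part of $\xi$, and discretize in the same way with rational rectangles. The kernel remains identifiable, as one sees by restricting the fractional part to an arbitrary Borel set. Condition (a) fails for distributions whose fractional part is independent and uniform. No estimator of the density is then $L^1$-consistent, even in probability. The conclusion of [8] thus cannot follow from identifiability alone.

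Four identifiable Gaussian sensors separate the guarantees studied above.

| Reading $\xi'$ | All programs solvable | $J^+=J^\star$ for all programs | $\kappa<\infty$ |
|---|---|---|---|
| $\tan\xi+\sigma_\xi Z$ | no | no | no |
| $\tan\xi+Z$ | yes | no | no |
| $\xi^{1/3}+Z$ | yes | yes | no |
| $2\xi+Z$ | yes | yes | yes |

In the second row, (a) follows by applying the proof of Corollary 1 to the images under $\tan$. Corollary 1 applies directly to the last two rows. In the first two rows, the distributions $(\delta_0+\delta_k)/2$, with $k\ne0$ even and $\tan k\to0$, give $J^+(\delta_0)=1/2>J^\star(\delta_0)$ for program (4).

In the first three rows, distinct point masses have arbitrarily close noisy distributions, so $\kappa=\infty$. In the last row, rounding $\xi'/2$ recovers $\xi$ with probability above $2/3$. This gives $c_0\le3$ and $\kappa\le9$.

## VIII. Conclusions and Future Work

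Unlimited noisy data can be worth less than exact knowledge of the noisy distribution. We computed the resulting regret and characterized the kernels that permit consistency. We also proved that two measurements per sample achieve everything that exact knowledge of the single-measurement distribution would.

The methods in Theorems 2–4 rely on countable covers, and we make no claim about their computational cost. We do not know whether the infimum defining $V(\mathbb O)$ is always attained, or whether Assumption 1 can be removed from the equality in Theorem 2.

## Appendix: Useful Lemmas

**Lemma 3.** *If $\mathbb Q\in\mathcal C_s(\mathbb P)$, there are measures $A,B_1,B_2,\ldots\ge0$, each of mass at most $s$, such that $\mathbb O\star(\mathbb P+B_l)\to\mathbb O\star(\mathbb Q+A)$.*

*Proof.* Take $\mathbb S_l$ with $\mathrm d(\mathbb S_l,\mathbb P)\le s$ and $\mathbb O\star\mathbb S_l\to\mathbb O\star\mathbb Q$. Then
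$$\mathbb P+(\mathbb S_l-\mathbb P)_+=\mathbb S_l+(\mathbb P-\mathbb S_l)_+,$$
and both positive parts have mass at most $s$. The densities of $(\mathbb P-\mathbb S_l)_+$ with respect to $\mathbb P$ lie in $[0,1]$. By the Banach–Saks theorem, their averages along a subsequence converge in $L^2(\mathbb P)$, and hence in $L^1(\mathbb P)$. Let $A$ be the limiting measure, and let $B_l$ be the corresponding averages of $(\mathbb S_l-\mathbb P)_+$. Average the displayed identity and apply $\mathbb O$. ∎

The Gaussian averaging in the next proof is the usual argument for the little Grothendieck inequality [18].

**Lemma 4.** *Let $\kappa<\infty$, and let $v:\Xi\to\mathbb R^n$ be measurable with $|v|\le1$. There is $g:\Xi'\to\mathbb R^n$ such that, for $\lambda$-almost every $\xi$,*
$$\mathbb E[g(\xi')\mid\xi]=v(\xi),\qquad\mathbb E[|g(\xi')|^2\mid\xi]\le4(1+\kappa).$$

*Proof.* First fix $\mathbb P\in\Delta$ equivalent to $\lambda$. For bounded $u$, write $Tu:=\mathbb E[u(\xi)\mid\xi']$. If $u$ is real with mean zero, apply the definition of $\kappa$ to $\mathbb P$ and $(1+tu)\mathbb P$ and let $t\to0$. This gives $\mathbb E|u|\le\sqrt\kappa\,\|Tu\|_2$. Splitting off the mean gives $\mathbb E|u|\le\sqrt{1+\kappa}\,\|Tu\|_2$ for every bounded real $u$.

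For vector-valued $u$, apply this to $\langle G,u\rangle$, with $G$ a standard Gaussian vector, and average over $G$. Since $\mathbb E|\langle G,a\rangle|\ge|a|/\sqrt2$, we get
$$\mathbb E\langle u,v\rangle\le\mathbb E|u|\le\sqrt{2(1+\kappa)}\,\|Tu\|_2.$$
The Riesz theorem gives $g$ with $\mathbb E^{\mathbb O\star\mathbb P}|g|^2\le2(1+\kappa)$ and $\mathbb E\langle Tu,g\rangle=\mathbb E\langle u,v\rangle$ for all bounded $u$. The last identity means that $\mathbb E[g\mid\xi]=v$ almost everywhere.

It remains to remove the dependence on $\mathbb P$. Let $\mathcal G$ be the set of unbiased $g$ with $\mathbb E^{\mathbb O\star\mathbb P_0}|g|^2\le4(1+\kappa)$. It is convex and weakly compact in $L^2(\mathbb O\star\mathbb P_0)$. For each $\mathbb P$ with bounded density relative to $\mathbb P_0$, the preceding construction at $(\mathbb P+\mathbb P_0)/2$ gives $g\in\mathcal G$ with $\mathbb E^{\mathbb O\star\mathbb P}|g|^2\le4(1+\kappa)$.

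This second moment is affine in $\mathbb P$, and is convex and weakly lower semicontinuous in $g$. By the minimax theorem, one $g\in\mathcal G$ works for all such $\mathbb P$. Taking $\mathbb P$ to be $\mathbb P_0$ conditioned on an arbitrary set of positive measure gives the almost-everywhere bound. ∎
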